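# A Short Proof of the Rate of Online Covariance Estimation in Stochastic Inexact Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang, Na and Anitescu showed that a weighted sample covariance of $M$ sketched Newton iterates estimates the limiting covariance with expected error $O(M^{-(1-\beta)/2})$, when the stepsize decays like $t^{-\beta}$ with $1/2<\beta<1$. We give a short, self-contained proof. Summing the increments of the outer product of the error shows that the estimator nearly solves the Lyapunov equation that defines its target. No expansion of the iterates in the past noise is needed. The proof also removes the moment assumption on the condition number of the sketch, and it uses only second moments of the sampled Hessians.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)], \tag{1}$$

where the dimension $d$ is fixed, $f$ is strongly convex with minimizer $x^\star$, and independent copies of $\xi$ arrive one at a time. To build confidence intervals for $x^\star$ from an online method, one usually estimates the covariance of its limiting distribution.

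For stochastic gradient descent, [13] proves that the averaged iterate is asymptotically normal, and [2, 17] estimate its covariance. For Newton methods whose linear systems are solved approximately by sketching [5], [11] proves asymptotic normality of the last iterate. The limiting covariance $\Xi^\star$ then depends on the sketching distribution. Kuang, Na and Anitescu [7] estimate it by a weighted sample covariance $\Xi_M$ of the iterates. Their main result, Theorem 8, is the bound $\mathbb E\|\Xi_M-\Xi^\star\|=O(M^{-(1-\beta)/2})$. That work is expanded in [6] and extended to accelerated sketching in [15]. Related inference results appear in [3, 16].

The proof in [7] unrolls the recursion into three sums of matrix products and approximates the leading sum by one with independent terms. It then computes the variance of the estimator through a case analysis of four noise indices. A further expansion handles the sample mean. Altogether it uses fifteen lemmas, four of them quoted from [11]. The most recent proof we know, [15, Appendix B.11], also isolates the dominant term of a decomposition of the iterates.

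We use only the conditional mean and second moment of a single step. One summation by parts, applied to the error and to its outer product, handles both the sample mean and the sample covariance. The argument consists of four short lemmas, all proved here, including the moment bounds on the iterates.

The ideas have precedents.

- Summation by parts is a standard way to analyze averaged iterates [10]. It is combined with a martingale bound to control the averaged drift of a test function in [8]. See also the Poisson equation method of [9].
- Identifying an empirical covariance through a Lyapunov equation is classical for stable autoregressions; see [4]. The quadratic strong law of [12], extended in [1], is an almost sure relative of the theorem considered here.
- The projector identity in Lemma 6 is standard in perturbation theory [14].
- From [7] we keep the potential $(f-f^\star)^2$, the splitting of the Hessian error, and the comparison with a step taken at $x^\star$.

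Our contribution is to show that these devices give the full rate in expectation directly.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random vector or matrix $X$. The relation $a\lesssim b$ means $a\le Cb$ with a deterministic constant $C$ independent of $t$ and $M$. It may depend on the problem, the algorithm parameters and $x_0$. We write $a\asymp b$ if also $b\lesssim a$. Time averages are $\langle a_t\rangle_M=\frac1M\sum_{t=1}^M a_t$. For a vector $v$, let $v^{\otimes1}=v$ and $v^{\otimes2}=vv^T$. Finally, $e_t=x_t-x^\star$, $f^\star=f(x^\star)$, $B^\star=\nabla^2f(x^\star)$, $\nabla f_t=\nabla f(x_t)$ and $\nabla^2 f_t=\nabla^2 f(x_t)$.

## 2. Recap: The Sketched Newton Iteration

The method of [7] starts from deterministic $x_0$ and $B_0$. It uses an integer $\tau\ge1$ and the positive sequences

$$\beta_t=c_\beta(t+1)^{-\beta},\qquad \chi_t=c_\chi(t+1)^{-\chi},\qquad \omega_t=c_\omega(t+1)^{-\omega}.$$

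Let $\mathcal F_{t-1}$ be the history before iteration $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Iteration $t$ draws a sample $\xi_t$ and copies $\zeta_t=(S_{t,1},\dots,S_{t,\tau})$ of a random $d\times q$ matrix $S$. These draws are independent of each other and of $\mathcal F_{t-1}$.

**Step 1: Sample the derivatives.** Set $\bar g_t=\nabla f(x_t;\xi_t)$ and $\bar H_t=\nabla^2f(x_t;\xi_t)$. For $t\ge1$, the Hessian estimate is the symmetric, $\mathcal F_{t-1}$-measurable matrix

$$B_t=\frac1t\sum_{i=0}^{t-1}\bar H_i+\Delta_t,\qquad \|\Delta_t\|\lesssim\omega_t. \tag{2}$$

**Step 2: Sketch the Newton system.** Starting from $z=0$, project successively onto the solution sets of $S_{t,j}^TB_tz=-S_{t,j}^T\bar g_t$ for $j=1,\dots,\tau$. Let

$$P(B,S)=BS(S^TB^2S)^\dagger S^TB$$

be the orthogonal projector onto the range of $BS$. The $j$-th projection multiplies the error $z+B_t^{-1}\bar g_t$ by $I-P(B_t,S_{t,j})$. The resulting direction is therefore

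$$z_t=-K(B_t,\zeta_t)\bar g_t,\qquad K(B,\zeta)=\big[I-(I-P(B,S_\tau))\cdots(I-P(B,S_1))\big]B^{-1}. \tag{3}$$

**Step 3: Take a step.** Set $x_{t+1}=x_t+\alpha_tz_t$. The stepsize $\alpha_t\in[\beta_t,\beta_t+\chi_t]$ is $\mathcal F_t$-measurable and may depend on $\xi_t$ and $\zeta_t$.

For a fixed matrix $B$, put $\Pi(B)=\mathbb E P(B,S)$. Independence of the sketches gives

$$\bar K(B):=\mathbb EK(B,\zeta)=\big[I-(I-\Pi(B))^\tau\big]B^{-1}. \tag{4}$$

## 3. Assumptions and limiting covariance

**Assumption 1** *The function $f$ is strongly convex and twice continuously differentiable, with Lipschitz gradient and Lipschitz Hessian. For some positive constants, $\gamma_BI\preceq B_t\preceq\Upsilon_BI$ for all $t$.*

**Assumption 2** *We have $\mathbb E_t\bar g_t=\nabla f_t$, $\ \mathbb E_t\|\bar g_t\|^4\lesssim1+\|\nabla f_t\|^4$, and $\mathbb E\|\nabla f(x^\star;\xi)\|^2<\infty$.*

**Assumption 3** *For some $\gamma_S>0$, we have $\Pi(B_t)\succeq\gamma_SI$ for all $t$.*

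**Assumption 4** *Each $f(\cdot\,;\xi)$ is twice continuously differentiable, and $\mathbb E_t\bar H_t=\nabla^2f_t$. Moreover, $\sup_x\|\nabla^2f(x;\xi)\|\le H(\xi)$ with $\mathbb EH(\xi)^2<\infty$.*

All four follow from Assumptions 1, 2, 3, 5 and 6 of [7]. We do not need the moment bound on $\|S\|\|S^\dagger\|$ or the fourth moments of the sampled Hessians, both of which are assumed in [6, 7, 15].

As in [7], the number of sketching steps must be large enough for $z_t$ to be a descent direction on average. We require

$$(1-\gamma_S)^\tau<\gamma_B/\Upsilon_B. \tag{5}$$

This is weaker than the condition $(1-\gamma_S)^\tau\le\gamma_B/(4\Upsilon_B)$ used there.

To describe the target, let $z_t^\star=-K(B^\star,\zeta_t)\nabla f(x^\star;\xi_t)$ be the direction computed at the solution, and define

$$A=\bar K(B^\star)B^\star=I-(I-\Pi(B^\star))^\tau,\qquad \Gamma=\mathbb E\,(z_t^\star)^{\otimes2},\qquad \mathcal L(X)=AX+XA.$$

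Lemma 7 shows that the symmetric matrix $A$ has positive eigenvalues $\sigma_1,\dots,\sigma_d$. In an orthonormal eigenbasis of $A$, the map $\mathcal L$ multiplies entry $(k,l)$ by $\sigma_k+\sigma_l$. Hence $\mathcal L$ is invertible, and the Lyapunov equation

$$\mathcal L(\Xi^\star)=\Gamma \tag{6}$$

has a unique solution. Solving it entrywise gives formula (4) of [7] for $\beta<1$, where $A$ is written $I+C^\star$.

## 4. Error of the covariance matrix estimate

Fix deterministic weights $\varphi_t\in[\beta_t,\beta_t+\chi_t]$ and set

$$\bar x_M=\langle x_t\rangle_M,\qquad \Xi_M=\frac1M\sum_{t=1}^M\frac{(x_t-\bar x_M)(x_t-\bar x_M)^T}{\varphi_{t-1}}. \tag{7}$$

**Theorem 5** *(rate of the covariance estimate) Let Assumptions 1–4 and condition (5) hold. Suppose that $0<\beta<1$ and $\delta:=\min\{\beta/2,\ \chi-3\beta/2,\ \omega\}>0$. Then*

$$\mathbb E\|\Xi_M-\Xi^\star\|\lesssim M^{-(1-\beta)/2}+M^{-\delta}.$$

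*In particular, if $1/2<\beta<1$, $\chi>2\beta$ and $\omega>\beta/2$, then $\delta=\beta/2>(1-\beta)/2$, and*

$$\mathbb E\|\Xi_M-\Xi^\star\|\lesssim M^{-(1-\beta)/2}. \tag{8}$$

The bound (8) is Theorem 8 of [7], without its restriction $c_\chi\le c_\beta^2$. Two details of the printed statement need correction, and in both we follow the proof given in [7].

1. Display (5) of [7] prints the weight as $(\beta_t+\chi_t)/2$, while its analysis (Lemma 15 there) uses $\beta_t+\chi_t/2$. The latter is covered by (7). With the printed weight, Theorem 5 shows that the limit would be $2\Xi^\star$.
2. The lower bound on $\tau$ is not repeated in Theorem 8 of [7], but it enters the proof through Lemma 13 there. Section 5 shows that the theorem is false if no such condition is imposed.

The proof is in Appendix A, and its plan is as follows. The conditional mean of $(e_{t+1}^{\otimes2}-e_t^{\otimes2})/\beta_t^2$ equals $\Gamma-\mathcal L(e_t^{\otimes2}/\beta_t)$, up to a small remainder. These increments nearly telescope, so their time average is small. Thus $\langle e_t^{\otimes2}/\beta_t\rangle_M$ nearly solves (6). The same argument for $e_t$ shows that centering at $\bar x_M$ instead of $x^\star$ does not affect the rate.

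## 5. An example with too few sketching steps

This section is not used in the proof of Theorem 5. Take any sequences allowed in Theorem 8 of [7]. For $x=(a,b)^T\in\mathbb R^2$, consider the noiseless problem

$$f(x;\xi)=\tfrac12x^TBx+5\big(\tfrac12a^2+\cos a\big),\qquad B=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

The Hessian $B+5(1-\cos a)\operatorname{diag}(1,0)$ is bounded, Lipschitz and at least $B\succ0$. Here $x^\star=0$ and $\Gamma=0$. Choose $\tau=1$, $B_0=B$ and $\Delta_t=0$. Let $S$ be uniform on $\{B^{-1}v_1,B^{-1}v_2\}$, where $v_i=(1,i)^T$.

Let $\mathcal C=\{(a,b)^T: a\in2\pi\mathbb Z,\ 0<a\le b\le2a\}$, and suppose that $x_0,\dots,x_t\in\mathcal C$. Then $B_t=B$ and $B^{-1}\nabla f_t=(6a_t,\ b_t-10a_t)^T$. If sketch $i$ is drawn, then

$$z_t=\lambda v_i,\qquad \lambda=\frac{i(10a_t-b_t)-6a_t}{1+i^2}\ge a_t.$$

Every admissible step therefore preserves $0<a\le b\le2a$ and gives $a_{t+1}\ge(1+\beta_t)a_t$. As $\alpha_t$ varies, $a_{t+1}$ covers an interval of length at least $\chi_ta_t$.

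The product $\prod_{j<t}(1+\beta_j)$ grows faster than any power of $t$. We can thus choose $x_0\in\mathcal C$ with $a_0\chi_t\prod_{j<t}(1+\beta_j)\ge2\pi$ for all $t$. By induction, some admissible stepsize always keeps $x_{t+1}$ in $\mathcal C$, and we take the smallest one.

All five assumptions of [7] now hold, because $B_t\equiv B$, the vectors $v_1,v_2$ span the plane, and $\|S\|\|S^\dagger\|=1$. However, $\Xi^\star=0$, while

$$\operatorname{Tr}\Xi_M\gtrsim\frac{\|x_M-x_{M-1}\|^2}{M}\ge\frac{\beta_{M-1}^2a_{M-1}^2}{M}\longrightarrow\infty.$$

## 6. Conclusion

We derived the covariance estimation rate of [7] from a fourth-moment bound on the iterates, the first two conditional moments of one step, and summation by parts. The proof uses neither almost sure convergence nor asymptotic normality. It also allows weaker assumptions on the sketches, the sampled Hessians and the stepsizes.

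## References

[1] P. Cénac. On the convergence of moments in the almost sure central limit theorem for stochastic approximation algorithms. *ESAIM: Probability and Statistics*, 17:179–194, 2013.

[2] X. Chen, J. D. Lee, X. T. Tong, and Y. Zhang. Statistical inference for model parameters in stochastic gradient descent. *Annals of Statistics*, 48(1):251–273, 2020.

[3] X. Du, E. Rebrova, M. Dereziński, and S. Na. Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421, 2026.

[4] M. Duflo. *Random Iterative Models*. Springer, 1997.

[5] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 36(4):1660–1690, 2015.

[6] W. Kuang, M. Anitescu, and S. Na. Online covariance matrix estimation in sketched Newton methods. arXiv:2502.07114, 2025.

[7] W. Kuang, S. Na, and M. Anitescu. Online covariance matrix estimation in stochastic inexact Newton methods. In *OPT2023: 15th Annual Workshop on Optimization for Machine Learning*, 2023.

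[8] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 8(3):367–405, 2002.

[9] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM Journal on Numerical Analysis*, 48(2):552–577, 2010.

[10] E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems 24*, 2011.

[11] S. Na and M. W. Mahoney. Asymptotic convergence rate and statistical inference for stochastic sequential quadratic programming. arXiv:2205.13687, 2022.

[12] M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78(2):217–244, 1998.

[13] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

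[14] G. W. Stewart. On the perturbation of pseudo-inverses, projections and linear least squares problems. *SIAM Review*, 19(4):634–662, 1977.

[15] H. Wang, X. Du, and S. Na. Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436, 2026.

[16] H. Wang, J. Ye, and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.

[17] W. Zhu, X. Chen, and W. B. Wu. Online covariance matrix estimation in stochastic gradient descent. *Journal of the American Statistical Association*, 118(541):393–404, 2023.

## Appendix A. Proofs

The hypotheses of Theorem 5 hold throughout. With $\delta_t=(t+1)^{-\delta}\le1$, they give

$$\sqrt{\beta_t}+\omega_t\lesssim\delta_t,\qquad \chi_t\lesssim\beta_t^{3/2}\delta_t,\qquad \alpha_t\lesssim\beta_t. \tag{9}$$

### A.1. Preparation

We use three elementary facts. First, $\langle t^{-a}\rangle_M\lesssim M^{-a}$ for every $a<1$. Second, square-integrable martingale differences $N_t$ are orthogonal entry by entry, so $\|\sum_tN_t\|_2^2\lesssim\sum_t\|N_t\|_2^2$. Third, for vectors $u$ and $v$,

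$$\|u^{\otimes2}-v^{\otimes2}\|\le\|u-v\|\,(\|u\|+\|v\|). \tag{10}$$

The first lemma shows that the solver is Lipschitz in $B$, uniformly over all sketches.

**Lemma 6** *Let $B,B'\succeq\kappa^{-1}I$ be symmetric, with $\kappa>0$. For all $S$ and $\zeta$, we have $\|K(B,\zeta)\|\le2\kappa$ and*

$$\|P(B,S)-P(B',S)\|\le2\kappa\|B-B'\|,\qquad \|K(B,\zeta)-K(B',\zeta)\|\le2(\tau+1)\kappa^2\|B-B'\|.$$

*By averaging, the same bounds hold for $\Pi$ and $\bar K$.*

**Proof** Call the two projectors $P$ and $P'$. The range of $B'B^{-1}P$ lies in the range of $B'S$, so

$$(I-P')P=(I-P')(B-B')B^{-1}P.$$

This matrix has norm at most $\kappa\|B-B'\|$, and by symmetry so does $(I-P)P'$. The identity $P-P'=(I-P')P-[(I-P)P']^T$ gives the bound on $P-P'$.

Each factor $I-P(B,S_j)$ in (3) has norm at most one, so $\|K(B,\zeta)\|\le2\kappa$. For the last bound, replace the $\tau$ factors one at a time and use $\|B^{-1}-B'^{-1}\|\le\kappa^2\|B-B'\|$. ∎

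### A.2. Moments of the iterates and Hessian estimates

**Lemma 7** *We have $\|e_t\|_4\lesssim\sqrt{\beta_t}$, $\ \|z_t\|_4\lesssim1$ and $\|B_t-B^\star\|_2\lesssim\delta_t$. Moreover, $A\succ0$.*

**Proof** By Assumption 1, $f(x)-f^\star\asymp\|\nabla f(x)\|^2\asymp\|x-x^\star\|^2$, and $\nabla^2f$ is bounded. Hence $V=(f-f^\star)^2$ satisfies

$$V(x)\asymp\|x-x^\star\|^4,\qquad \|\nabla V(x)\|\lesssim\|x-x^\star\|^3,\qquad \|\nabla^2V(x)\|\lesssim\|x-x^\star\|^2.$$

Let $u_t=\mathbb EV(x_t)$. Lemma 6 and Assumption 2 give $\mathbb E\|z_t\|^4\lesssim1+u_t$. In particular, every $u_t$ is finite, by induction.

Independence gives $\mathbb E_tz_t=-\bar K(B_t)\nabla f_t$. By Assumption 3, $\|I-\Pi(B_t)\|\le1-\gamma_S$, so (4) yields

$$\nabla f_t^T\,\mathbb E_tz_t\le-\Big(\frac1{\Upsilon_B}-\frac{(1-\gamma_S)^\tau}{\gamma_B}\Big)\|\nabla f_t\|^2.$$

The bracket is positive by (5). Since $\nabla V=2(f-f^\star)\nabla f$, there is $c>0$ such that $\mathbb E[\nabla V(x_t)^Tz_t]\le-2cu_t$.

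Put $s_t=\sqrt{\beta_t}\,\|z_t\|$. Taylor's formula and (9) give

$$\begin{aligned}V(x_{t+1})-V(x_t)-\beta_t\nabla V(x_t)^Tz_t&\lesssim\chi_t\|e_t\|^3\|z_t\|+\beta_t^2\|e_t\|^2\|z_t\|^2+\beta_t^4\|z_t\|^4\\&\lesssim\beta_t\big(\|e_t\|^3s_t+\|e_t\|^2s_t^2+s_t^4\big).\end{aligned}$$

By Young's inequality, the left side is at most $c\beta_tV(x_t)+C'\beta_ts_t^4$ for some constant $C'$. Taking expectations, we obtain

$$u_{t+1}\le(1-c\beta_t)u_t+C\beta_t^3(1+u_t).$$

Because $\beta<1$, we have $\beta_t^2/\beta_{t+1}^2=1+O(1/t)=1+o(\beta_t)$. For all large $t$, the ratio $w_t=u_t/\beta_t^2$ therefore satisfies

$$w_{t+1}\le(1-c\beta_t/2)\,w_t+2C\beta_t\le\max\{w_t,\,4C/c\}.$$

Thus $w_t$ is bounded, which proves the first two claims.

Next, by (2),

$$B_t-B^\star=\frac1t\sum_{i<t}(\bar H_i-\nabla^2f_i)+\frac1t\sum_{i<t}(\nabla^2f_i-B^\star)+\Delta_t.$$

The first term averages martingale differences that are bounded in $L^2$ by Assumption 4, so its $L^2$ norm is $O(t^{-1/2})$. The second has $L^2$ norm $O(\sqrt{\beta_t})$, because $\|\nabla^2f_i-B^\star\|\lesssim\|e_i\|$. The third is $O(\omega_t)$. All three bounds are $O(\delta_t)$.

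Finally, Lemma 6 now gives $\Pi(B_t)\to\Pi(B^\star)$ in $L^2$. Hence $\gamma_SI\preceq\Pi(B^\star)\preceq I$, and $A\succ0$. ∎

### A.3. The mean and second moment of one step

We absorb the random stepsize into the direction by setting $y_t=(\alpha_t/\beta_t)z_t$. By (9) and Lemma 7,

$$e_{t+1}=e_t+\beta_ty_t,\qquad \|y_t\|_4\lesssim1,\qquad \|y_t-z_t\|_4\lesssim\sqrt{\beta_t}\,\delta_t. \tag{11}$$

**Lemma 8** *We have $\mathbb E_ty_t=-Ae_t+r_t$ and $\mathbb E_ty_t^{\otimes2}=\Gamma+R_t$, where*

$$\|r_t\|_{4/3}\lesssim\sqrt{\beta_t}\,\delta_t,\qquad \|R_t\|_1\lesssim\delta_t.$$

**Proof** Since $A=\bar K(B^\star)B^\star$,

$$r_t=\mathbb E_t[y_t-z_t]-\bar K(B_t)(\nabla f_t-B^\star e_t)-\big(\bar K(B_t)-\bar K(B^\star)\big)B^\star e_t.$$

The first term is controlled by (11). By Lemma 6 and the Lipschitz continuity of $\nabla^2f$, the other two have norm $\lesssim(\|e_t\|+\|B_t-B^\star\|)\,\|e_t\|$. Lemma 7 and Hölder's inequality with $\frac34=\frac12+\frac14$ give the bound on $r_t$.

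The vector $z_t^\star$ is independent of $\mathcal F_{t-1}$, so $R_t=\mathbb E_t[y_t^{\otimes2}-(z_t^\star)^{\otimes2}]$. By Lemma 6 and Assumption 4,

$$\|z_t-z_t^\star\|\lesssim H(\xi_t)\,\|e_t\|+\|\nabla f(x^\star;\xi_t)\|\,\|B_t-B^\star\|.$$

In each product the two factors are independent. Lemma 7 and (11) therefore give $\|y_t-z_t^\star\|_2\lesssim\delta_t$. By (10) and the Cauchy–Schwarz inequality,

$$\|R_t\|_1\le\|y_t-z_t^\star\|_2\,\big(\|y_t\|_2+\|z_t^\star\|_2\big)\lesssim\delta_t.\qquad∎$$

### A.4. Summation by parts

**Lemma 9** *For $k=1,2$, let $D_t^{(k)}=\beta_t^{-k}\big(e_{t+1}^{\otimes k}-e_t^{\otimes k}\big)$. Then*

$$\big\|\langle\mathbb E_tD_t^{(k)}\rangle_M\big\|_2\lesssim\big(M\beta_M^{k-1}\big)^{-1/2}.$$

**Proof** We omit the superscript. Lemma 7, (10) and (11) give $\|e_t^{\otimes k}\|_2\lesssim\beta_t^{k/2}$ and $\|D_t\|_2^2\lesssim\beta_t^{1-k}$. By orthogonality of martingale differences,

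$$\|\langle D_t-\mathbb E_tD_t\rangle_M\|_2\lesssim\big(M\beta_M^{k-1}\big)^{-1/2}.$$

It remains to bound $\langle D_t\rangle_M$. Summation by parts gives

$$\sum_{t=1}^MD_t=\beta_M^{-k}e_{M+1}^{\otimes k}-\beta_0^{-k}e_1^{\otimes k}-\sum_{t=1}^M\big(\beta_t^{-k}-\beta_{t-1}^{-k}\big)e_t^{\otimes k}.$$

The $t$-th summand on the right has $L^2$ norm $O(t^{k\beta/2-1})$. The whole right side is thus $O(\beta_M^{-k/2})$ in $L^2$. Since $M\beta_M\gtrsim1$,

$$\|\langle D_t\rangle_M\|_2\lesssim M^{-1}\beta_M^{-k/2}\lesssim\big(M\beta_M^{k-1}\big)^{-1/2}.\qquad∎$$

### A.5. Proof of Theorem 5

Let $\varepsilon_M=(M\beta_M)^{-1/2}+\delta_M$, which has the order claimed in the theorem. Set $W_M=\langle e_t^{\otimes2}/\beta_t\rangle_M$ and $\bar e_M=\bar x_M-x^\star$.

**The Lyapunov equation.** Expand $(e_t+\beta_ty_t)^{\otimes2}$, apply Lemma 8, and use $\Gamma=\mathcal L(\Xi^\star)$. This gives

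$$\mathbb E_tD_t^{(2)}=\mathcal L\Big(\Xi^\star-\frac{e_t^{\otimes2}}{\beta_t}\Big)+R_t+\frac{r_te_t^T+e_tr_t^T}{\beta_t}.$$

The last two terms have $L^1$ norm $O(\delta_t)$, since $\|r_te_t^T\|_1\le\|r_t\|_{4/3}\|e_t\|_4\lesssim\beta_t\delta_t$. Averaging over $t$ and applying Lemma 9 with $k=2$, we get $\|\mathcal L(\Xi^\star-W_M)\|_1\lesssim\varepsilon_M$. As $\mathcal L$ is a fixed invertible linear map,

$$\|W_M-\Xi^\star\|_1\lesssim\varepsilon_M. \tag{12}$$

**The centering.** By Lemma 8, $\mathbb E_tD_t^{(1)}=-Ae_t+r_t$. Average over $t$, apply Lemma 9 with $k=1$, and invert $A$. Since $\beta/2+\delta<1$, we get

$$\|\bar e_M\|_{4/3}\lesssim M^{-1/2}+\sqrt{\beta_M}\,\delta_M=\sqrt{\beta_M}\,\varepsilon_M.$$

Also, $\|\bar e_M\|_4\le\langle\|e_t\|_4\rangle_M\lesssim\sqrt{\beta_M}$. For $1\le t\le M$, inequality (10) and Hölder's inequality now give

$$\big\|(x_t-\bar x_M)^{\otimes2}-e_t^{\otimes2}\big\|_1\le\|\bar e_M\|_{4/3}\big(2\|e_t\|_4+\|\bar e_M\|_4\big)\lesssim\beta_t\,\varepsilon_M. \tag{13}$$

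**The weights.** We have $\varphi_{t-1}\ge\beta_t$ and

$$0\le1-\frac{\beta_t}{\varphi_{t-1}}\le\frac{\beta_{t-1}-\beta_t+\chi_{t-1}}{\beta_t}\lesssim\delta_t.$$

Write

$$\Xi_M-W_M=\Big\langle\frac{(x_t-\bar x_M)^{\otimes2}-e_t^{\otimes2}}{\varphi_{t-1}}\Big\rangle_M-\Big\langle\Big(1-\frac{\beta_t}{\varphi_{t-1}}\Big)\frac{e_t^{\otimes2}}{\beta_t}\Big\rangle_M.$$

In $L^1$, the first average is $O(\varepsilon_M)$ by (13), and the second is $O(\delta_M)$ by Lemma 7. Together with (12), this proves $\mathbb E\|\Xi_M-\Xi^\star\|\lesssim\varepsilon_M$. ∎
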